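# Spectral clustering in random k-nearest neighbor graphs without a lower bound on the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an i.i.d. sample of size $n$ from a density $p$ on $\mathbb R^d$ and run spectral clustering on its unweighted $k$-nearest neighbor graph. The known consistency theorems for this procedure require $p$ to be bounded away from zero on a compact support, so they do not apply even to a mixture of two Gaussians. We remove this requirement. For a class of densities that contains all finite Gaussian and Student mixtures and all log-concave densities, we prove that the eigenvalues and eigenvectors of the graph Laplacian converge whenever $\log n\ll k\ll n$. No outliers have to be discarded and no regularization is needed. The reason is that low density regions are short in the shortest path distance of the graph.

## 1. Introduction

Spectral clustering is commonly run on a $k$-nearest neighbor (kNN) graph, and its textbook example is a mixture of Gaussians. The consistency theory of the method does not cover this example. The purpose of this paper is to close that gap.

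Let $G_n$ be the kNN graph of an i.i.d. sample from a density $p$ on $\mathbb R^d$ (Section 2 has the definitions). If $p$ is not bounded away from zero, the sample can have a fringe, at every sample size, in which the local density does not describe the graph. This raises two questions.

1. **Spurious clusters:** Can a small group of points in the fringe be cut off as cheaply as a true cluster?
2. **Limit spectrum:** Do the first eigenvalues and eigenvectors of the graph Laplacian converge?

The first question has been treated for densities that are bounded below. In that case von Luxburg et al. (2014) bound the spectral gap of kNN graphs, and García Trillos (2019) proves that their Cheeger cuts converge. The assumption is not a formality. On a Gaussian sample, an $\varepsilon$-graph has isolated vertices unless its typical degree is within a logarithmic power of $n$ (Penrose, 1998).

For the second question, von Luxburg et al. (2008) and Schiebinger et al. (2015) work with a fixed kernel, hence with dense graphs. For sparse graphs, García Trillos and Slepčev (2018) prove consistency for $\varepsilon$-graphs on bounded Lipschitz domains, and Calder and García Trillos (2022) obtain rates for $\varepsilon$-graphs and kNN graphs on closed manifolds. Both papers need a positive lower bound on $p$. Ding and Hu (2025) treat Gaussian samples, but for $\varepsilon$-graphs and after setting the trivial eigenvalues aside.

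The candidate limit operator for kNN graphs is known from Ting et al. (2010); see also Cheng and Wu (2022). Berry and Harlim (2016) and Berry and Sauer (2019) advocate adaptive bandwidths on non-compact spaces. Estimates for a fixed smooth test function, however, cannot exclude additional eigenvectors that live on the fringe. To our knowledge, both questions have remained open for kNN graphs even when $p$ is a single Gaussian.

We answer them with an idea of Alamgir and von Luxburg (2012). They cut a curve into pieces that are one kNN radius long, and conclude that the number of hops along it is proportional to $(n/k)^{1/d}\int p^{1/d}$. Low density regions are therefore cheap to cross, which is harmful for distance-based learning. For spectral methods the same effect is helpful. Along a ray to infinity $\int p^{1/d}$ is typically finite, and the tail contributes very little of it. We route the sample points inward along rays and show that the traffic on an edge is controlled by hop counts along the ray through that edge. As a consequence, small sets have many outgoing edges (Section 3). This supplies the compactness needed for spectral convergence (Section 4).

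Section 5 draws three conclusions. (1) Normalized and unnormalized spectral clustering on kNN graphs are consistent for Gaussian mixtures, for heavy-tailed mixtures, and for densities that vanish at the boundary of their support. (2) Cuts of low conductance are automatically balanced. (3) Laplacian eigenmaps stay bounded even at the most extreme sample points.

## 2. Basic definitions

Fix $d\ge2$. Let $\mu$ be a probability measure on $\mathbb R^d$ with density $p$ and closed support $\mathcal X$. Let $\Omega$ be the open set of points near which $p$ is bounded below by a positive constant. We write $B(x,r)$ for the closed Euclidean ball, $\eta_d$ for the volume of the unit ball, $[x,y]$ for a segment, and $\langle x\rangle=1+\|x\|$.

The graph $G_n=(V,E)$ has the i.i.d. sample $V=\{X_1,\dots,X_n\}$ as its vertex set. Two vertices are adjacent if at least one is among the $k$ nearest neighbors of the other. For $S\subset V$, the set of edges with exactly one end in $S$ is $\partial S$. Throughout,
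$$h=(k/n)^{1/d}\to0 .$$
The constants $c,C>0$ may depend on $p$ and may change from line to line. They do not depend on $n$ or $k$. All estimates are for large $n$.

Let $\rho(x)$ be the radius of the smallest ball around $x\in\mathbb R^d$ that contains $k+1$ sample points. The function $\rho$ is 1-Lipschitz. Almost surely, distinct $u,v\in V$ are adjacent exactly when $\|u-v\|\le\max\{\rho(u),\rho(v)\}$. By the cone lemma of Stone (1977), each point of $\mathbb R^d$ lies in at most $Ck$ of the balls $B(v,\rho(v))$, $v\in V$. In particular $k\le\deg v\le Ck$.

**Definition 1 (Tame density).** A bounded density $p$ is *tame* if there is $\beta>d$ with the following property. For every $z\in\mathbb R^d\cup\{\infty\}$ there are a neighborhood $U$ of $z$, an open ball $P$ and a constant $c>0$ such that
$$\langle y\rangle^\beta p(y)\ \ge\ c\,\langle x\rangle^\beta p(x)\qquad\text{whenever }x,y\in U\text{ and }y\in[x,\omega]\text{ for some }\omega\in P.\tag{1}$$

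A neighborhood of $\infty$ is a set with bounded complement. We call the points of $P$ *poles*. The condition asks for a cone of directions in which the density does not drop much. It holds automatically at points where $p$ is continuous and positive, but it requires neither continuity nor positivity.

**Proposition 2 (Examples).** *The following densities are tame.*

1. *Bounded densities $p=\Psi^{-\beta}$ with $\beta>d$ and $\Psi:\mathbb R^d\to(0,\infty]$ convex. These include all log-concave, Student and Cauchy densities.*
2. *Finite mixtures of such densities whose supports share an interior point.*
3. *The convolution of a Gaussian density with any compactly supported probability measure.*
4. *Densities on a bounded Lipschitz domain $D$ that lie between two positive multiples of $\operatorname{dist}(x,\partial D)^a$, where $a\ge0$.*

*Proof.* *Part (1).* Take a ball $P$ on which $\Psi$ is bounded. Large sublevel sets of $\Psi$ are convex, have interior points and have finite volume, so they are bounded. Convexity and the boundedness of $p$ then give $\Psi(x)\ge c\langle x\rangle$. If $y=sx+(1-s)\omega$ with $\omega\in P$ and $s\in[0,1]$, then $s\langle x\rangle\le C\langle y\rangle$, and so
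$$\Psi(y)\le s\Psi(x)+C\le C\,\langle y\rangle\Psi(x)/\langle x\rangle .$$
This is (1) with $U=\mathbb R^d$. For log-concave $p$, the function $p^{-1/\beta}$ is convex for every $\beta>0$. For a Student density with $\nu$ degrees of freedom it is convex for $\beta=d+\nu$.

*Parts (2) and (3).* Inequality (1) is linear in $p$. It persists when $\beta$ is decreased, because $\langle y\rangle\le C\langle x\rangle$. In both cases Part (1) gives the same $P$, $\beta$ and $c$ for all components.

*Part (4).* Near a boundary point, $D$ is the region above a Lipschitz graph. The distance to $\partial D$ is comparable to the height above this graph, which increases in all nearly vertical directions. ∎

From now on $p$ is tame. We shrink the sets in Definition 1 so that $\bar U\cap\bar P=\emptyset$ and $U=U_4$, where for $1\le t\le4$ and a suitable $a>0$
$$U_t=\{\|x-z\|<ta\}\quad(z\neq\infty),\qquad U_t=\{\|x\|>(5-t)a\}\quad(z=\infty).$$
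For $z=\infty$ we take $a$ so large that $B(0,a/4)$ contains $P$ and has positive mass. We call $(U,P)$ a *chart*, and write $P'$ for the closed ball concentric with $P$ of half the radius. By compactness, finitely many of the sets $U_1$ cover $\mathbb R^d$. We fix these charts.

**Lemma 3 (Shape of the support).**

1. *$p(x)\le C\langle x\rangle^{-\beta}$ for all $x$.*
2. *In a chart, let $x\in\mathcal X\cap U$, $\omega\in P$, and $y\in U\cap[x,\omega]$ with $y\ne x$. Then $y\in\Omega$.*
3. *$\mathcal X\setminus\Omega$ has Lebesgue measure zero.*

*Proof.* For Part (1), apply (1) in the chart at infinity with $\|y\|=2a$. For Part (2), write $y=sx+(1-s)\omega$ with $s<1$. Choose $x'\in U$ with $p(x')>0$ so close to $x$ that the open ball $sx'+(1-s)P$ contains $y$. By (1), $p$ is bounded below near $y$. Consequently each ray from a pole meets $(\mathcal X\setminus\Omega)\cap U$ at most once, which gives Part (3). ∎

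For $f:V\to\mathbb R$ put
$$\|f\|_n^2=\frac1n\sum_{v\in V}f(v)^2,\qquad \mathcal E_n(f)=\frac{\sigma_d}{nkh^2}\sum_{\{u,v\}\in E}(f(u)-f(v))^2,\qquad\sigma_d=2(d+2)\eta_d^{2/d}.$$
Their continuous counterparts are
$$\|f\|^2=\int_\Omega f^2p\,dx,\qquad\mathcal E(f)=\int_\Omega\|\nabla f\|^2p^{1-2/d}\,dx .$$
Let $H$ be the Hilbert space of all $f\in H^1_{\rm loc}(\Omega)$ for which both are finite. The min-max values of $\mathcal E(f)/\|f\|^2$ on $H$ are denoted by $0=\lambda_1\le\lambda_2\le\cdots$. The form $\mathcal E$ belongs to the Neumann Laplacian of the Riemannian metric with length element $p^{1/d}\|dx\|$. This is the metric that Alamgir and von Luxburg (2012) found as the limit of the shortest path distance.

## 3. Small sets in unweighted kNN graphs

In this section we answer the first question. A balanced cut through the bulk of the sample costs on the order of $kh$ edges per vertex. We show that every small set is much more expensive, wherever it lies.

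**Theorem 4 (Expansion of small sets).** *Let $p$ be tame, and put $\kappa=1-d/\beta$ and $\gamma=\kappa/(6d)$. There are $C_0,c_0,\alpha_0>0$, depending only on $p$, such that the following holds if $k\ge C_0\log n$ and $k/n\to0$. With probability tending to 1,*
$$|\partial S|\ \ge\ c_0\,\alpha^{-\gamma}\,kh\,|S|$$
*for all $\alpha\in[k/n,\alpha_0]$ and all $S\subset V$ with $|S|\le\alpha n$.*

The condition on $k$ is of the usual order for connectivity. The proof uses random canonical paths (Diaconis and Stroock, 1991; Sinclair, 1992), averaged over the pole as in Sobolev's classical argument for star-shaped domains. The main difficulty is that in the fringe a kNN ball may carry almost all its mass in a thin cap. Nearby vertices then need not have common neighbors, and the usual chains of well-populated cells are not available. We prepare the proof with a definition, two lemmas and a proposition.

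**Definition 5 (Regular sample).** Let $r(x)$ be the smallest radius with $\mu(B(x,r(x)))=k/(2n)$. Put $\ell(x)=\log(2+r(x)/h)$ and $T_n=h^{-(d+1)/(\beta-d)}$. The sample is *regular* if
$$\big|\,|V\cap B|-n\mu(B)\big|\le\tfrac14n\mu(B)+C_d\log n\quad\text{for all balls and axis-parallel cubes }B,\tag{2}$$
and
$$\sum_{x\in V:\ r(x)>T_n}\ell(x)^2\le k.\tag{3}$$

The function $r$ is deterministic and 1-Lipschitz, and $r(x)\le\|x\|+C$.

The sample is regular with probability tending to 1. Indeed, for a suitable $C_d$, (2) holds with probability at least $1-1/n$ by the relative deviation inequality for Vapnik–Chervonenkis classes (Boucheron et al., 2005, Theorem 5.1). Points with $r(x)>T_n$ have $\|x\|>T_n/2$. By Lemma 3, the sum in (3) therefore has expectation at most
$$CnT_n^{d-\beta}\log^2(T_n/h)\le Ckh\log^2(1/h)=o(k),$$
and Markov's inequality applies.

For the rest of the section the sample is regular, $k\ge C_0\log n$ with $C_0$ large, and $o(1)$ denotes deterministic null sequences.

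**Lemma 6 (Size of the radii).**

1. *Every ball $B(x,r(x))$ contains between $k/3$ and $k$ sample points. In particular $r\le\rho$.*
2. *$r(x)\ge c\min\{h\langle x\rangle^{\beta/d},\langle x\rangle\}\ge ch$.*
3. *Let $W$ be bounded. Then $\rho=o(1)$ on $\mathcal X\cap W$, and all edges with an end in $W$ have length $o(1)$.*
4. *Let $K\subset\Omega$ be compact. Then all edges with an end in $K$ have length at most $C_Kh$.*

*Proof.* Part (1) follows from (2). For Part (2), suppose $r(x)\le\langle x\rangle/2$. Then $p\le C\langle x\rangle^{-\beta}$ on $B(x,r(x))$, so $h^d\le Cr(x)^d\langle x\rangle^{-\beta}$.

*Part (3).* For fixed $t>0$, the masses $\mu(B(x,t))$ are bounded below for $x$ in a bounded part of $\mathcal X$. By (2) these balls contain more than $k+1$ sample points. This proves the first claim.

For the second claim it remains to show that a distant vertex $x$ has none of its $k$ nearest neighbors in $W$. Let $\omega$ be a pole of the chart at infinity. Choose $R$ so that $B(\omega,R-2)$ contains $W$ and the complement of $U$. Suppose $\|x-\omega\|>R$, and let $x'\in[x,\omega]$ be at distance $R$ from $\omega$. Then $x'\in\mathcal X$ by Lemma 3, so $B(x',1)$ contains more than $k+1$ sample points. All of them are closer to $x$ than any point of $W$ is.

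*Part (4).* On a neighborhood of $K$ we have $n\mu(B(x,C_Kh))\ge2k$, hence $\rho\le C_Kh$. By Part (3), both ends of an edge that meets $K$ lie in this neighborhood. ∎

The next lemma is the hop count of Alamgir and von Luxburg (2012), in a form that needs no lower bound on $p$. Summed over dyadic values of $t$, its term $h^{-1}(t/h)^{-\kappa}$ plays the role of $h^{-1}\int p^{1/d}$.

**Lemma 7 (Hops along a line).** *Fix $A\ge1$. For a line $\Lambda$ and $t>0$ let*
$$V(\Lambda,t)=\{x\in V:\ \operatorname{dist}(x,\Lambda)\le Ar(x),\ \ t\le r(x)<2t\}.$$
*Then, for every ball $B(u,R)$,*
$$|V(\Lambda,t)\cap B(u,R)|\le Ck\,(1+R/t),\qquad|V(\Lambda,t)|\le Ck\,\big(1+h^{-1}(t/h)^{-\kappa}\big).$$

*Proof.* The first set lies in a cylinder of radius $2At$ and length $2R$. A maximal $t$-separated subset of it has at most $C(1+R/t)$ elements. The balls $B(x,r(x))$ around these elements cover the set, and each contains at most $k$ sample points. For the second bound, Lemma 6(2) shows that $V(\Lambda,t)\subset B(0,R)$ with $R=C((t/h)^{d/\beta}+t)$. ∎

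We now construct paths that lead out of the fringe.

**Proposition 8 (Escape paths).** *There is a constant $A$ such that for every chart, every pole $\omega\in P'$ and every $x\in V\cap U_1$, there is a random path in $G_n$ from $x$ to $V\setminus U_3$ with the following properties.*

1. *If $u$ comes after $v$ on the path, then $u$ is within $Ar(v)$ of the segment $[v,\omega]$, and $v$ is within $Ar(v)$ of the line through $\omega$ and $u$.*
2. *The first step goes to any given vertex with probability at most $C/k$. The expected number of later steps along any given edge is at most $C\ell(x)^2/k^2$.*

*Proof.* The path alternates between two kinds of moves, descents and slides. It is stopped at its first vertex outside $U_3$.

*Descents.* Put $\epsilon=401^{-d}/50$. Call a vertex $y$ *heavy* if $n\mu(B(y,r(y)/100))\ge\epsilon k$, and *light* otherwise. For $v\in V$, let $N(v)$ consist of the vertices $y\ne v$ in $B(v,r(v))$ that are heavy or have $r(y)\le r(v)/2$. All of them are adjacent to $v$.

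We claim that $|N(v)|\ge k/4$. Consider the light vertices $y\in B(v,r(v))$ with $r(y)>r(v)/2$. A maximal $r(v)/200$-separated subset of them has at most $401^d$ elements, and the balls $B(y,r(y)/100)$ around these elements cover them all. By (2), each such ball contains at most $2\epsilon k$ sample points. Hence $|N(v)|\ge k/3-k/25-1\ge k/4$.

In a descent we move from the current vertex $v$ to a uniform element of $N(v)$, for as long as the current vertex is light. The radius at least halves from one light vertex to the next, and $r\ge ch$. A descent from $v$ therefore has at most $C\ell(v)$ steps and stays in $B(v,2r(v))$. It ends at a heavy vertex $y$, and $r(y)\le2r(v)$ because $r$ is 1-Lipschitz. If $v$ is heavy, the descent is empty.

*Slides.* For the rest of the proof we place the origin at $\omega$. Write $\hat v=v/\|v\|$ and $\theta(v)=r(v)/\|v\|$. We have $\theta\le2$ on $V\cap U_3$. In a bounded chart this follows from Lemma 6(3), and in the chart at infinity from the choice of $a$.

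Let $y\in U_3$ be heavy. Put $b=r(y)/100$ and $B_s=B(sy,sb)$ for $0<s\le1$. Let $s_*$ be the largest $s\in(0,1)$ with $r(sy)=5sb$, and let $s_*=0$ if there is none. Then $r(sy)\ge5sb$ on $[s_*,1]$. Define
$$s_0=1,\qquad s_{j+1}=\max\{s_*,\ s_j(1-b/\|y\|)\}.$$
The slide from $y$ visits a uniform sample point of $B_{s_1}$, then one of $B_{s_2}$, and so on. It ends when it reaches $B_{s_*}$.

Consecutive vertices are adjacent or equal: for $u\in B_{s_j}$,
$$B_{s_j}\cup B_{s_{j+1}}\subset B(u,3s_jb),\qquad r(u)\ge4s_jb.\tag{4}$$

We check that the balls are well populated. If the current vertex $u$ lies in $U_3$, then $B(u,3s_jb)\subset U$. In a bounded chart this holds because $3s_jb\le r(u)=o(1)$. At infinity it holds because $\theta(y)\le2$ gives $3s_jb\le0.07\|u\|$. On $U$, the weight $\langle\cdot\rangle$ in (1) is comparable to the distance from $\omega$. For every ball $B_s$ used by the slide we thus get
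$$\mu(B_s)=s^d\int_{B_1}p(s\xi)\,d\xi\ \ge\ c\,s^{d-\beta}\mu(B_1)\ \ge\ c\,\epsilon k/n .$$
By (2), $B_s$ contains at least $c\epsilon k/2$ sample points.

*The path.* We start with a descent from $x$. Then we repeat *rounds*, each consisting of a slide and the descent from its last vertex.

Consider a round that starts at $y$. Its slide ends at a vertex of radius at most $6s_*b$. The following descent stays within $13s_*b$ of $s_*y$. The heavy vertex $y'$ at which it ends satisfies $r(y')\le12s_*b$ and $\|y'\|\ge0.74s_*\|y\|$. Hence
$$r(y')\le s_*r(y)/8,\qquad\theta(y')\le\theta(y)/6.\tag{5}$$
Since $r\ge ch$, there are at most $C\ell(x)$ rounds. A slide that does not end approaches $\omega\notin\bar U$. So the path leaves $U_3$ after finitely many steps.

*Part (1).* During a round from $y$, the direction of the current vertex differs from $\hat y$ by at most $C\theta(y)$. By (5), the contributions of later rounds form geometric series. Thus every vertex $u$ visited from the moment the slide is at $B_s$ satisfies
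$$\|\hat u-\hat y\|\le C\theta(y),\qquad\|u\|\le s\|y\|+Csb .$$
If $v\in B_s$ is a vertex of the slide, then $r(v)\ge4sb$, so $\theta(y)\le C\theta(v)$. For all later $u$ we obtain
$$\|\hat u-\hat v\|\le C\theta(v),\qquad\|u\|\le\|v\|+Cr(v).\tag{6}$$

Now let $v$ belong to a descent. The rest of this descent stays in $B(v,2r(v))$ and ends at some $y$ with $r(y)\le2r(v)$. The second inequality in (6) follows from the one for $y$. The first is trivial if $\theta(v)>1/4$. Otherwise $\|y\|\ge\|v\|/2$ and $\theta(y)\le4\theta(v)$, and it again follows from the one for $y$. So (6) holds for every $v$ on the path. Since $\theta(v)\le2$, it implies Part (1).

*Part (2).* Given the past, each step is uniform on a target set of at least $ck$ vertices. A fixed vertex $u$ lies in $B_s$ only if
$$\frac{\|u\|}{\|y\|+b}\le s\le\frac{\|u\|}{\|y\|-b},$$
so it belongs to at most four target sets of one slide. Each descent has at most $C\ell(x)$ steps. In total, $u$ belongs to at most $C\ell(x)^2$ target sets. The expected number of arrivals at $u$ is therefore at most $C\ell(x)^2/k$. From the start, and after each arrival, a given edge is taken with probability at most $C/k$. ∎

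**Proof of Theorem 4.** Fix $\alpha\in[k/n,1]$, a set $S$ with $|S|\le\alpha n$, and a chart. Draw $\omega$ uniformly from $P'$ and send an escape path from every $x\in S\cap U_1$. The *load* of an edge is the expected number of times it is traversed.

*Step 1: every load is at most $C\alpha^\gamma/(kh)$.* Consider traversals from $u$ to $v$, and let $\Lambda$ be the line through $\omega$ and $u$. First steps contribute at most $C/k$. By Proposition 8, later steps contribute at most
$$\frac C{k^2}\ \mathbb E_\omega\sum_x\ell(x)^2,$$
where the sum runs over the $x\in S$ with $\operatorname{dist}(x,\Lambda)\le Ar(x)$ and $\|u-\omega\|\le\|x-\omega\|+Ar(x)$. Put $M=\alpha^{-1/(3d)}$, so that $1\le M\le h^{-1/3}$. We split the sum into three parts.

(i) *Sources with $r(x)\ge Mh$.* Use the second bound of Lemma 7 for $t=2^jh\le T_n$, and use (3) for larger radii. These sources contribute at most
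$$k+Ck\sum_{M/2\le2^j\le T_n/h}(1+j^2)\big(1+h^{-1}2^{-j\kappa}\big)\ \le\ Ck\big(h^{-1}M^{-\kappa/2}+\log^3(1/h)\big).$$

(ii) *Sources with $r(x)<Mh$ and $\|x-u\|\le1/M$.* The first bound of Lemma 7 gives at most
$$Ck\sum_{c\le2^j\le M}(1+j^2)\Big(1+\frac1{M2^jh}\Big)\ \le\ Ck\big(h^{-1}M^{-1}+\log^3(1/h)\big).$$

(iii) *Sources with $r(x)<Mh$ and $\|x-u\|>1/M$.* By Lemma 6(2), $\langle x\rangle\le CM$. If $x$ appears in the sum, then $\|u-\omega\|\le CM$, and the angle between $\Lambda$ and the line through $u$ and $x$ has sine at most $AM^2h$. So $\omega$ is within $CM^3h$ of the latter line. This has probability at most $C(M^3h)^{d-1}$. As $nh^{d-1}=k/h$, the expected contribution is at most
$$C\alpha n\,(M^3h)^{d-1}\log^2(2+M)\ \le\ Ckh^{-1}M^{-1}.$$

Finally $M^{-\kappa/2}=\alpha^\gamma$ and $h\log^3(1/h)\le C\alpha^\gamma$. This proves Step 1.

*Step 2: the paths leave the chart along short edges.* Let $\chi:\mathbb R^d\to[0,1]$ be a fixed Lipschitz function that equals 1 on $U_2$ and 0 outside $U_3$. We claim that $|\chi(u)-\chi(v)|\le Ch$ on every edge of positive load.

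Let $K$ consist of the points of $\bar U_{3.5}\setminus U_{1.5}$ that lie on a segment $[\xi,\omega]$ with $\xi\in\mathcal X\cap(\bar U_{1.25}\setminus U_1)$ and $\omega\in P'$. This set is compact, and it lies in $\Omega$ by Lemma 3.

Suppose a path uses an edge with $\chi(u)\ne\chi(v)$. By Lemma 6(3), both ends are within $o(1)$ of $\bar U_3\setminus U_2$. By the same lemma, the first vertex $\xi$ of the path outside $U_1$ lies in $U_{1.25}$ and has $r(\xi)=o(1)$. It precedes $u$ and $v$, so by Proposition 8(1) these are within $o(1)$ of $[\xi,\omega]$, hence of $K$. Lemma 6(4), applied to a compact neighborhood of $K$ in $\Omega$, proves the claim.

*Step 3: counting.* Along each path the function $g=\chi\mathbf 1_S$ drops from 1 to 0. Therefore
$$|S\cap U_1|\le\sum_{\{u,v\}\in E}\operatorname{load}(u,v)\,|g(u)-g(v)|.$$
At most $k|S|$ edges have both ends in $S$. By Steps 1 and 2,
$$|S\cap U_1|\le\frac{C\alpha^\gamma}{kh}\big(|\partial S|+kh|S|\big).$$
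Sum over the finitely many charts. If $\alpha\le\alpha_0$ and $\alpha_0$ is small, the resulting term $C\alpha^\gamma|S|$ is at most $|S|/2$ and can be moved to the left side. ∎

## 4. The spectrum of unweighted kNN graphs

We turn to the second question. Let $(Lf)(u)=\sum_{v\sim u}(f(u)-f(v))$, and consider the eigenvalue problem
$$\frac{\sigma_d}{kh^2}\,Lf=\lambda\,wf .$$
The choice $w\equiv1$ gives the unnormalized Laplacian, and $w(v)=\deg(v)/k$ gives the normalized one. In either case, let $\lambda_{1,n}\le\lambda_{2,n}\le\cdots$ be the eigenvalues. Let $f_{1,n},f_{2,n},\dots$ be corresponding eigenvectors, orthonormal for $\frac1n\sum_vw(v)f(v)g(v)$.

**Theorem 9 (Limit spectrum).** *Let $p$ be tame. Then $H$ embeds compactly in $L^2(\mu)$, so the $\lambda_j$ are eigenvalues and tend to infinity. Suppose $k/\log n\to\infty$ and $k/n\to0$. For both choices of $w$ and every fixed $m$:*

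1. *$\lambda_{m,n}\to\lambda_m$ in probability.*
2. *$\inf\sum_{j\le m}\|f_{j,n}-f_j\|_n^2\to0$ in probability, where the infimum is over all orthonormal systems $f_1,\dots,f_m$ of eigenfunctions for $\lambda_1,\dots,\lambda_m$.*
3. *There is a constant $C_m$ such that $\max_{v\in V}|f_{m,n}(v)|\le C_m$ with probability tending to 1.*

In the bulk we follow the variational approach of García Trillos and Slepčev (2018). The tails are controlled by Theorem 4.

It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. We select it as follows. For $\delta\in\{1,\frac12,\frac13,\dots\}$, tile $\mathbb R^d$ by cubes of side $\delta h$. Let $Q(x)$ be the cube containing $x$, and put
$$p_n(x)=\frac{|V\cap Q(x)|}{n(\delta h)^d},\qquad\tau(x)=(\eta_dp(x))^{-1/d}.$$
At every Lebesgue point $x\in\Omega$ of $p$, Chebyshev's inequality for binomial counts gives $p_n(x)\to p(x)$ and $\rho(x)/h\to\tau(x)$ in probability. Using Fubini's theorem, we pass to a subsequence along which, almost surely:

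- both limits hold in measure on compact subsets of $\Omega$, for every $\delta$;
- the sample is eventually regular;
- the empirical measures converge weakly to $\mu$.

We fix such a realization. Since $k/\log n\to\infty$, (2) shows that for fixed $\delta$ the function $p_n$ is bounded above, and bounded below on compact subsets of $\Omega$.

### 4.1 Upper bounds

For a function $G$ on $V\times V$, let $\bar G(x,z)$ be its mean over the pairs $u\in V\cap Q(x)$, $v\in V\cap Q(x+hz)$, or zero if there are none. Then
$$\frac1{nk}\sum_{u,v\in V}G(u,v)=\iint p_n(x)\,p_n(x+hz)\,\bar G(x,z)\,dx\,dz.\tag{7}$$
Put $\delta'=3\sqrt d\,\delta$. As $\rho$ is 1-Lipschitz, such pairs $u,v$ are
$$\begin{aligned}&\text{adjacent or equal}&&\text{if }\|z\|+\delta'\le\rho(x)/h,\\&\text{not adjacent}&&\text{if }\|z\|-\delta'>\max\{\rho(x),\rho(x+hz)\}/h.\end{aligned}\tag{8}$$
Translations are continuous in measure. Hence $p_n(x+hz)\to p(x)$ and $\rho(x+hz)/h\to\tau(x)$ in measure on compact subsets of $\Omega\times\mathbb R^d$. The constant $\sigma_d$ is chosen so that
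$$\frac{\sigma_d}2\,p(x)^2\int_{\|z\|\le\tau(x)}(z\cdot\xi)^2\,dz=p(x)^{1-2/d}\|\xi\|^2\qquad(\xi\in\mathbb R^d).\tag{9}$$

**Lemma 10 (Smooth test functions).** *For every $\phi\in C_c^\infty(\mathbb R^d)$ we have $\limsup\mathcal E_n(\phi)\le\mathcal E(\phi)$. Moreover $\frac1n\sum_v|w(v)-1|\to0$.*

*Proof.* Fix a compact $K\subset\Omega$. The edges that meet $K$ have length at most $C_Kh$. Apply (7) with $G(u,v)=h^{-2}(\phi(u)-\phi(v))^2$ on these edges and $G=0$ elsewhere. The integrand is bounded and is supported in a fixed compact subset of $\Omega\times\mathbb R^d$. Also
$$\bar G(x,z)\le\big(|z\cdot\nabla\phi(x)|+C\delta+o(1)\big)^2 .$$
Let $n\to\infty$ and then $\delta\to0$. By (8) and (9), these edges contribute at most $\mathcal E(\phi)$ to $\limsup\mathcal E_n(\phi)$.

By Lemma 6(3), every other edge that contributes has both ends in $Z=(\mathcal X\cap B(0,R))\setminus\operatorname{int}K$, where $R$ depends only on $\phi$. Charge each such edge to an end that has the other end among its $k$ nearest neighbors. By Hölder's inequality the total contribution is at most
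$$\frac C{nh^2}\sum_{v\in V\cap Z}\rho(v)^2\ \le\ C\Big(\frac1k\sum_{v\in V\cap Z}\rho(v)^d\Big)^{2/d}.$$
The balls $B(v,\rho(v))$ in this sum overlap at most $Ck$ times, and they lie within $o(1)$ of the compact set $Z$. So the right side is at most $C\operatorname{vol}(Z)^{2/d}+o(1)$. By Lemma 3, $\operatorname{vol}(Z)\to0$ as $K$ exhausts $\Omega$.

For the degrees, apply (7) and (8) to $G(u,v)=\mathbf 1\{u\in K,\ u\sim v\}$. This gives
$$\limsup\frac1{nk}\sum_{u\in V\cap K}\deg u\le\int_\Omega p^2\eta_d\tau^d\,dx=1 .$$
The fraction of vertices outside $K$ can be made arbitrarily small, and $k\le\deg u\le Ck$. The second claim follows. ∎

**Lemma 11 (Density of test functions).** *The restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $H$.*

*Proof.* By truncation it suffices to approximate a bounded $f\in H$. Since $d\ge2$, there are smooth compactly supported cutoffs $0\le\chi_R\le1$ that equal 1 on $B(0,R)$ and satisfy $\|\nabla\chi_R\|_{L^d}\to0$. One can take a fixed function of $\log\|x\|/\log R$. Hölder's inequality gives $\mathcal E(\chi_R)\le\|\nabla\chi_R\|_{L^d}^2$, so $\chi_Rf\to f$ in $H$. By a smooth partition of unity we may now assume that $f$ vanishes outside the set $U_1$ of a bounded chart around some point of $\mathbb R^d$.

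Let $\omega$ be a pole of this chart. For $s<1$ close to 1, put $f_s(x)=f(\omega+s(x-\omega))$ in $U_3$ and $f_s=0$ elsewhere. This function vanishes outside $U_2$. By Lemma 3, the contraction maps the compact set $\mathcal X\cap\bar U_3$ into $\Omega$. So $f_s$ agrees on $\Omega$ with a function in $H^1(\mathbb R^d)$. As $p$ is bounded, $f_s$ lies in the closure of $C_c^\infty(\mathbb R^d)$ in $H$.

By (1), $p(x)\le Cp(\omega+s(x-\omega))$ on $U_3$, so the $f_s$ are bounded in $H$. They converge to $f$ in $L^2_{\rm loc}(\Omega)$ as $s\to1$, hence weakly in $H$. A closed subspace is weakly closed, and the lemma follows. ∎

### 4.2 Lower bounds

The following proposition is the only place where Theorem 4 is used in this section.

**Proposition 12 (No concentration).** *Let $\alpha\in[k/n,\alpha_0]$, and let $g:V\to\mathbb R$ be supported on at most $\alpha n$ vertices. Then*
$$\|g\|_n^2\le C\alpha^{2\gamma}\,\mathcal E_n(g).\tag{10}$$
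*Consequently, if $\|f\|_n^2+\mathcal E_n(f)\le\Gamma$, then for each sufficiently large fixed $T$ and all large $n$,*
$$\|(|f|-T)_+\|_n^2\le C_\Gamma T^{-4\gamma}.\tag{11}$$

*Proof.* Apply Theorem 4 to the sets $\{g^2>t\}$ and integrate over $t>0$. With the Cauchy–Schwarz inequality and $\deg\le Ck$, this gives
$$c_0\alpha^{-\gamma}kh\sum_vg(v)^2\le\sum_E|g(u)^2-g(v)^2|\le\Big(\sum_E(g(u)-g(v))^2\Big)^{1/2}\Big(Ck\sum_vg(v)^2\Big)^{1/2},$$
which is (10). For (11) take $g=(|f|-T)_+$. It has $\mathcal E_n(g)\le\Gamma$ and is supported on at most $\Gamma n/T^2$ vertices. ∎

We write $f_n\to f$ if $\|f_n-\phi\|_n\to\|f-\phi\|$ for all $\phi\in C_c^\infty(\mathbb R^d)$. Approximating the limits by test functions shows that inner products of such sequences converge to the inner product of their limits. By Lemma 10, this also holds for the inner products weighted by $w$.

**Lemma 13 (Compactness).** *Suppose $\|f_n\|_n^2+\mathcal E_n(f_n)$ is bounded. Then, along a subsequence, $f_n\to f$ for some $f\in H$ with $\mathcal E(f)\le\liminf\mathcal E_n(f_n)$.*

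*Proof.* *Local convergence.* By Lemma 6, $\rho\ge2c_1h$ for some $c_1>0$. Take $\delta$ with $\delta'\le c_1$. Let $F_n(x)$ be the mean of $f_n$ over $V\cap Q(x)$, or zero if this set is empty. Put
$$D_n(x,z)=\frac{F_n(x+hz)-F_n(x)}h,\qquad a_n(x,z)=p_n(x)p_n(x+hz)\,\mathbf 1\{\|z\|+\delta'\le\rho(x)/h\}.$$
By (7), (8) and Jensen's inequality,
$$\mathcal E_n(f_n)\ge\frac{\sigma_d}2\iint a_nD_n^2\,dx\,dz.\tag{12}$$

Let $K\subset\Omega$ be compact. On $K\times B(0,c_1)$ the weight $a_n$ is bounded below, so $D_n$ is bounded in $L^2$ there. Dividing $z$ into equal short steps, and enlarging $K$ slightly, extends this bound to $K\times B(0,R)$ for every $R$. Also $F_n$ is bounded in $L^2(K)$.

Let $\psi$ be a smooth probability density supported in $B(0,c_1)$, and put $\tilde F_n(x)=\int\psi(z)F_n(x+hz)\,dz$. Then
$$\tilde F_n-F_n=h\int\psi\,D_n\,dz,\qquad\nabla\tilde F_n=-\int\nabla\psi\ D_n\,dz .$$
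By Rellich's theorem and a diagonal argument, a subsequence of $F_n$ converges in $L^2_{\rm loc}(\Omega)$ to some $f\in H^1_{\rm loc}(\Omega)$.

The sample points in a cube that meets $K$ form a clique of at least $c_{K,\delta}k$ vertices. Hence
$$\frac1n\sum_{v\in V\cap K}(f_n(v)-F_n(v))^2\le C_{K,\delta}\,h^2\,\mathcal E_n(f_n)\to0 .$$
As $p_n$ is bounded and tends to $p$ in measure, we obtain for all $\zeta\in C_c(\Omega)$
$$\frac1n\sum_v\zeta f_n\to\int\zeta fp,\qquad\frac1n\sum_v\zeta f_n^2\to\int\zeta f^2p.\tag{13}$$
In particular $f\in L^2(\mu)$, and the same $f$ is the limit for every small $\delta$.

*Tails.* By (11), every $S\subset V$ satisfies
$$\frac1n\sum_{v\in S}f_n(v)^2\le2T^2\frac{|S|}n+CT^{-4\gamma}.$$
Take $S=V\setminus K$, choosing first $T$ and then $K$ large. The right side becomes arbitrarily small for large $n$. So (13) holds for all bounded continuous $\zeta$, and $f_n\to f$.

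*Energy.* The functions $D_n$ converge to $z\cdot\nabla f(x)$ in distributions, hence weakly in $L^2$ on compact subsets of $\Omega\times\mathbb R^d$. On the set $\{x\in K,\ \|z\|\le\tau(x)-2\delta'\}$, the functions $\sqrt{a_n}$ are bounded and converge to $p(x)$ in measure. So on this set $\sqrt{a_n}D_n$ converges weakly to $p(x)\,z\cdot\nabla f(x)$. Apply weak lower semicontinuity of the norm to (12). Then let $\delta\to0$ and let $K$ exhaust $\Omega$. By (9), the result is $\liminf\mathcal E_n(f_n)\ge\mathcal E(f)$. ∎

**Proof of Theorem 9.** *Compact embedding.* Apply (11) to a test function $\phi$ in the unit ball of $H$, and let $n\to\infty$ using Lemma 10. This gives $\|(|\phi|-T)_+\|^2\le CT^{-4\gamma}$. By Lemma 11 the bound extends to the whole unit ball, so the squares of its elements are uniformly integrable. Together with Rellich's theorem on compact subsets of $\Omega$, this proves compactness.

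*Parts (1) and (2).* On a finite-dimensional space of test functions, the quadratic forms $\mathcal E_n$ are bounded by Lemma 10. The upper bound of that lemma is therefore uniform on the unit sphere of the space. The min-max principle and Lemma 11 give $\limsup\lambda_{j,n}\le\lambda_j$ for every $j$.

By Lemma 13, every subsequence has a further one along which $f_{j,n}\to f_j$ for all $j\le m$. The limits are orthonormal, and
$$\mathcal E(f_j)\le\liminf\lambda_{j,n}\le\limsup\lambda_{j,n}\le\lambda_j .$$
Suppose inductively that $f_1,\dots,f_{j-1}$ are eigenfunctions for $\lambda_1,\dots,\lambda_{j-1}$. Orthogonality to them forces $\mathcal E(f_j)\ge\lambda_j$. So equality holds throughout, and $f_j$ is an eigenfunction for $\lambda_j$.

Finally, $\|f_{j,n}-f_j\|_n\le\|f_{j,n}-\phi\|_n+\|\phi-f_j\|_n$, and the right side tends to $2\|f_j-\phi\|$. Here we use the strong law of large numbers for the pairwise products of a fixed eigenbasis and a countable dense set of test functions $\phi$. Hence $\|f_{j,n}-f_j\|_n\to0$.

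*Part (3).* We use De Giorgi's iteration. Let $f=f_{m,n}$, $g=(f-T)_+$ and $\nu(T)=|\{f>T\}|/n$, so that $\nu(T)\le T^{-2}$. Testing the eigenvalue equation with $g$ gives
$$\mathcal E_n(g)\le\frac{\lambda_{m,n}}n\sum_vwfg\le C\big(\|g\|_n^2+T\nu(T)^{1/2}\|g\|_n\big).$$
Suppose $T$ is large and $\nu(T)\ge k/(2n)$. Then (10) with $\alpha=2\nu(T)$ yields $\|g\|_n\le CT\nu(T)^{1/2+2\gamma}$. For $T_i=(2-2^{-i})T_0$, Chebyshev's inequality now gives
$$\nu(T_{i+1})\le C4^i\,\nu(T_i)^{1+4\gamma}$$
as long as $\nu(T_i)\ge k/(2n)$. If $T_0$ is a large constant, induction shows that $\nu(T_i)\le T_0^{-2}4^{-i/(4\gamma)}$ until this condition fails. So fewer than $k/2$ vertices have $f>2T_0$.

Let $v$ maximize $f$, and suppose $f(v)>2T_0$. At least $k/2$ of its neighbors have $f\le2T_0$. Therefore
$$\tfrac k2\,(f(v)-2T_0)\le(Lf)(v)\le Ckh^2f(v),$$
and $f(v)\le4T_0$ for large $n$. The same argument applies to $-f$. ∎

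## 5. Consequences in applications

In Sections 5.1 and 5.2 the assumptions of Theorem 9 are in force.

### 5.1 Spectral clustering

Spectral clustering maps each vertex to $\Phi_n(v)=(f_{1,n}(v),\dots,f_{m,n}(v))$ and groups the images by an optimal $m$-means solution. Its population version does the same with $\Phi=(f_1,\dots,f_m)$ and the measure $\mu$.

**Corollary 14 (Consistency).** *Suppose $\lambda_m<\lambda_{m+1}$, and suppose the law of $\Phi(X_1)$ has a unique optimal set of $m$ centers. Then, up to a permutation of the labels, the fraction of sample points on which spectral clustering differs from its population version tends to zero in probability.*

*Proof.* By Theorem 9, $\|\Phi_n-\Phi\|_n\to0$ after an orthogonal change of coordinates. So the empirical law of $\Phi_n$ converges to the law of $\Phi(X_1)$ in the quadratic Wasserstein distance. Under such convergence, optimal centers converge to the unique optimal centers of the limit (Pollard, 1982). The limit law has at least $m$ support points, because the coordinates of $\Phi$ are orthonormal. The boundaries between its optimal Voronoi cells therefore have no mass (Graf and Luschgy, 2000, Theorem 4.2). The claim follows. ∎

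Graph cuts cannot single out outliers either. By Cheeger's inequality and Theorem 9, the best threshold cut of the second normalized eigenvector has conductance at most $Ch$. By Theorem 4, every cut of conductance at most $Ch$ has at least $cn$ vertices on each side. This applies in particular to the optimal Cheeger cut.

### 5.2 Laplacian eigenmaps

Part (3) of Theorem 9 shows that the whole embedded sample stays in a fixed ball. This holds even for Cauchy data, whose Euclidean diameter is of order $n$.

One heavy-tailed case can be solved exactly. For the Student density $p(x)\propto(1+\|x\|^2)^{-d}$, the length element $p^{1/d}\|dx\|$ is that of a round $d$-sphere of unit volume. The first $d+1$ nonconstant eigenvectors thus converge, up to an orthogonal map and a scale factor, to the inverse stereographic projection. In the plane $\lambda_2=8\pi=\sigma_2$, so the second eigenvalue of $L$ is $(1+o(1))k^2/n$ in probability.

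### 5.3 The role of the assumptions

*The graph.* For a standard Gaussian sample, the largest nearest neighbor distance is asymptotic to $(d-1)\log\log n/\sqrt{2\log n}$ (Penrose, 1998). If $\varepsilon\le(\log n)^{-1/2}$, the $\varepsilon$-graph therefore has an isolated vertex with probability tending to 1. Its indicator is a null vector of $L$, and the analogues of both theorems fail.

*The number of neighbors.* For a uniform Poisson sample in a square, the kNN graph is disconnected with probability tending to 1 when $k\le0.3\log n$ (Balister et al., 2005). So the logarithmic order is needed already for constant densities.

*The tail exponent.* The condition $\beta>d$ cannot be relaxed to $\beta=d$. Let $p(x)\propto\langle x\rangle^{-d}\log^{-b}(e+\|x\|)$ with $1<b<d$. This density satisfies (1) with $\beta=d$, but $\int p^{1/d}$ diverges along every ray. For a nonzero $\psi\in C_c^\infty(1,2)$, the functions $\phi_T(x)=\psi(T^{-1}\log\|x\|)$ have
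$$\|\phi_T\|^2\asymp T^{1-b},\qquad\mathcal E(\phi_T)\asymp T^{-1-b+2b/d}.$$
Their Rayleigh quotients tend to zero as $T\to\infty$. The proof of Lemma 10, including Lemma 6(3) and (4), applies to every bounded positive continuous density. Using any fixed number of the $\phi_T$ with disjoint supports, we get $\lambda_{j,n}\to0$ in probability for every $j$. In this example infinity is infinitely far away in the limit distance, and the rescaled spectrum collapses.

## 6. Conclusions and outlook

Spectral clustering on the unweighted kNN graph is consistent without a lower bound on the density, in the same range of $k$ as in the classical setting. The proof turns a drawback of the kNN graph into a tool. Shortest paths cross low density regions in few hops, and for this reason those regions are too short to carry spurious eigenvectors with small eigenvalues. The $\varepsilon$-graph has no such protection.

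We have not proved a rate of convergence, and our constants depend on the density and the dimension. It would be useful to know the correct rates for Gaussian mixtures. The descent step also relies on edges that are chosen by only one of their ends, so our proof does not apply to the mutual kNN graph.

## References

Alamgir, M. and von Luxburg, U. Shortest path distance in random k-nearest neighbor graphs. *ICML*, 2012.

Balister, P., Bollobás, B., Sarkar, A., and Walters, M. Connectivity of random k-nearest-neighbour graphs. *Advances in Applied Probability*, 37, 2005.

Berry, T. and Harlim, J. Variable bandwidth diffusion kernels. *Applied and Computational Harmonic Analysis*, 40, 2016.

Berry, T. and Sauer, T. Consistent manifold representation for topological data analysis. *Foundations of Data Science*, 1, 2019.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

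Calder, J. and García Trillos, N. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Applied and Computational Harmonic Analysis*, 60, 2022.

Cheng, X. and Wu, H.-T. Convergence of graph Laplacian with kNN self-tuned kernels. *Information and Inference*, 11, 2022.

Diaconis, P. and Stroock, D. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1, 1991.

Ding, X. and Hu, Y. On the edge eigenvalues of sparse random geometric graphs. Preprint, 2025.

García Trillos, N. Variational limits of k-NN graph-based functionals on data clouds. *SIAM Journal on Mathematics of Data Science*, 1, 2019.

García Trillos, N. and Slepčev, D. A variational approach to the consistency of spectral clustering. *Applied and Computational Harmonic Analysis*, 45, 2018.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

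Penrose, M. Extremes for the minimal spanning tree on normally distributed points. *Advances in Applied Probability*, 30, 1998.

Pollard, D. Quantization and the method of k-means. *IEEE Transactions on Information Theory*, 28, 1982.

Schiebinger, G., Wainwright, M., and Yu, B. The geometry of kernelized spectral clustering. *Annals of Statistics*, 43, 2015.

Sinclair, A. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1, 1992.

Stone, C. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

Ting, D., Huang, L., and Jordan, M. An analysis of the convergence of graph Laplacians. *ICML*, 2010.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Annals of Statistics*, 36, 2008.

von Luxburg, U., Radl, A., and Hein, M. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 15, 2014.
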